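# THE PRICE OF CORRELATED CONSUMERS: SHARED-PRICE INVENTORY LEARNING HAS REGRET EXPONENT 3/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller posts one price to $n$ consumers with observed features, commits inventory, and sees who buys. Recent work obtains regret $\widetilde O(\mathrm{poly}(n)\,T^{2/3})$ when the consumers' valuation noises are independent. We ask what happens without independence, and show that the best exponent compatible with polynomial dependence on $n$ becomes exactly $3/4$. Our algorithm attains this rate for every bounded joint noise law, adversarial contexts, and consumer-dependent fulfilment costs. It is compatible with deterministic conformal control of stockouts. The matching lower bound needs only $n=\mathrm{polylog}(T)$ consumers, and holds even when the seller knows the valuation parameter and every individual demand curve. We prove it for two forms of dependence: any $n-1$ consumers are independent, or all consumers are i.i.d. given a hidden market state. Finally, if learning parity with noise is hard, no polynomial-time seller has regret $\mathrm{poly}(n)\,T^{1-\epsilon}$.

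## 1 INTRODUCTION

Expected revenue is a sum over consumers, so a seller with unlimited stock can ignore how their decisions are related. A seller who commits inventory cannot. The value of the $K$-th unit depends on the probability that at least $K$ consumers buy in the same round.

Anonymous (2027) combines the agnostic contextual pricing model of Xu & Wang (2026) with multi-supplier inventory and a conformal stockout guarantee. The coverage theorem there holds for any demand process. The regret theorem assumes independent consumers, which makes demand Poisson-binomial and leaves only one survival curve to learn. Yet consumers who shop on the same day share the weather, the news and the competitors' offers. How much regret does the independence assumption save?

**Problem and algorithm.** We keep the linear valuations, the shared price and the purchase feedback, and let the noise vector have an arbitrary joint law (§3). Our algorithm, Chained Betting (§4), forecasts that law and tests the forecast on pairs of prices at every scale of its demand curve.

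**Why individual demand curves are not enough.** Each round reveals the orthant in which the noise vector lies, relative to a corner set by the price and the contexts. Since consumers have different contexts, there are exponentially many corners in $n$. We hide information in the parity of the purchases. Parity is invisible in any $n-1$ of them, but it changes the value of the marginal unit of stock.

**Contributions.**

1. **Regret under arbitrary dependence** (Theorem 1). Chained Betting has regret $\widetilde O(n\,(m(n+d))^{1/4}T^{3/4})$ with $m$ suppliers and $d$ features, plus the holding cost of any conformal safety stock. It needs no condition on atoms and no distributional assumption on contexts.
2. **Matching lower bounds** (Theorem 2). Regret $T^{3/4}/\mathrm{polylog}(T)$ is unavoidable for $(n-1)$-wise independent consumers, and also for conditionally i.i.d. consumers. If the consumers in these instances were independent, the seller would have nothing to learn.
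3. **Computational hardness** (Theorem 3). Under a standard cryptographic assumption, a hidden market state rules out every exponent below one for efficient sellers.

## 2 RELATED WORK

**Contextual dynamic pricing.** With one consumer per round the optimal exponent is $2/3$. The lower bound is due to Kleinberg & Leighton (2003). It is matched by Tullii et al. (2024) for Lipschitz noise and by Xu & Wang (2026) for agnostic noise and stochastic contexts. Lykouris et al. (2025) let a single buyer draw one of $K_\star$ hidden parameters and obtain $\widetilde O(K_\star\sqrt{dT})$. We borrow their use of random price perturbations to couple the model with a finite cover. Our hard instances have a single, known parameter, and the difficulty lies in the stocking decision.

**Joint pricing and inventory.** The closest work is Anonymous (2027). Its $T^{2/3}$ bound assumes independence and an adjacent-jump condition, which is automatic for Lipschitz noise. Xu et al. (2025) study consumer-dependent fulfilment costs under linear demand. Han et al. (2026) model aggregate contextual demand directly, and Zhang et al. (2026) treat a fixed demand law with exogenous inventory. We know of no earlier regret rate for dependent consumers with individual features and an inventory decision. In bilateral trade, dependence causes linear regret because the objective is not identifiable (Cesa-Bianchi et al., 2021). That obstruction is absent here, since profit is observed.

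**Techniques.** The upper bound combines four known tools: Maurey's sampling argument (Pisier, 1981), inverse-gap exploration (Abe & Long, 1999; Foster & Rakhlin, 2020), online chaining (Cesa-Bianchi et al., 2017), and forecasting against bettors (Sandroni, 2003; Vovk et al., 2005). What we add is a chaining scheme in which finer price comparisons use smaller model classes, simultaneously for all inventory vectors.

The count behind our lower bounds, $\sqrt T$ unknown signs with signal $T^{-1/4}$, is familiar from dimension-free linear bandits (Abe & Long, 1999). Revealing only a parity is an idea from secure computation (Feige et al., 1994) and from local models of Bell correlations (Werner & Wolf, 2001). Our task is to realise it with monotone purchase decisions, at every price the seller might try.

## 3 PROBLEM SETUP

**Protocol.** In round $t\le T$ the seller sees contexts $x_{t,1},\dots,x_{t,n}\in\mathbb R^d$. She posts $p_t\in[0,B]$ and stocks $I_t\in\mathcal I$. Here $\mathcal I\subset\mathbb Z_+^m$ consists of the vectors that respect the suppliers' capacities and contain at most $n$ units. Total capacity is at least $n$.

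Consumer $j$ has valuation $v_{t,j}=\langle x_{t,j},\theta^\star\rangle+\xi_{t,j}$, and the seller observes $o_{t,j}=\mathbf 1\{v_{t,j}\ge p_t\}$. Write $N_t=\|o_t\|_1$ and $K_t=\|I_t\|_1$. The profit is

$$\Pi(p,I,o)=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}(p-c_{ij})-\sum_i\gamma_iI_i .$$

The assignment $\mathcal M$ gives each buyer at most one unit and takes at most $I_i$ units from supplier $i$. The costs are known. When $c_{ij}=c_i\le p$, the optimal assignment is the cheapest-first rule of Anonymous (2027). The profit is non-decreasing in $o$ and satisfies

$$|\Pi|\le nB,\qquad |\Pi(p,I,o)-\Pi(p',I,o')|\le n|p-p'|+B\|o-o'\|_1. \tag{1}$$

**Objective.** Let $\Pi_t^\star$ be the best expected profit at the contexts of round $t$ for a clairvoyant who knows $\theta^\star$ and the noise law. The regret is $R_T=\mathbb E\sum_t(\Pi_t^\star-\Pi(p_t,I_t,o_t))$. The stockout rate is $\widehat\alpha_T=T^{-1}\sum_t\mathbf 1\{N_t>K_t\}$, with target $\alpha\in(0,1)$.

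**Assumption 1** (Boundedness). *The costs lie in $[0,B]$, and $\|x_{t,j}\|_2$, $\|\theta^\star\|_2$ and $|\xi_{t,j}|$ are at most $B$, where $B\ge2$ is known.*

**Assumption 2** (Independence across rounds only). *The vector $\xi_t\in\mathbb R^n$ has a fixed unknown law and is independent of the past and of the current contexts. Contexts may depend arbitrarily on the past.*

## 4 THE CHAINED BETTING ALGORITHM

Let $T\ge2$ and $\Lambda=\log(nBT)$. Let $\delta$ be the largest power of two not exceeding $\min\{1,\Lambda(m(n+d)/T)^{1/4}\}$.

### 4.1 Types and forecasts

Fix a finite set $\Omega$ of *types* $\omega=(\theta,\xi)$ such that every admissible pair can be rounded to a type while moving each valuation, in every context, by at most $Bδ/(nT^2)$. Standard nets give $\log|\Omega|=O((n+d)\Lambda)$.

After seeing the contexts, draw $U_t$ uniformly from $[0,1)$ and use the price grid

$$\mathcal P_t=\{B\delta(i+U_t):0\le i<1/\delta\}.$$

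Let $o(p,\omega)$ be the purchase vector of type $\omega$ at the current contexts. The set $\Phi$ of *tests* consists of the profits $\varphi_I(p,o)=\Pi(p,I,o)/(nB)$ for $I\in\mathcal I$ and the demand $\varphi_{\rm dem}(p,o)=\|o\|_1/n$. A *forecast* is a law $\nu$ on $\Omega$. It predicts

$$f_\nu(p,\varphi)=\mathbb E_{\omega\sim\nu}\,\varphi(p,o(p,\omega)).$$

### 4.2 Exploration tree

Given $\nu$, define the gap of a grid price and its position along the demand curve:

$$\Gamma(p)=\max_{p'\in\mathcal P_t,\,I}f_\nu(p',\varphi_I)-\max_If_\nu(p,\varphi_I),\qquad \ell_\nu(p)=\frac pB+1-f_\nu(p,\varphi_{\rm dem})\in[0,2).$$

Let $h_k=2^{1-k}$ for $0\le k\le J$, where $h_J=\delta$. The nodes of level $k$ are the non-empty sets $\{p\in\mathcal P_t:\ell_\nu(p)\in[ih_k,(i+1)h_k)\}$. There are at most $2/h_k$ of them. Each leaf is a single price, because $\ell_\nu$ grows by at least $\delta$ between grid prices.

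For a node $a$, write $h_a$ for its width, $a^-$ for its parent, and $p_a$ for a price of smallest gap in $a$. The *contrast* of any law $\nu'$ at $a$ is

$$\partial_af_{\nu'}(\varphi)=f_{\nu'}(p_a,\varphi)-f_{\nu'}(p_{a^-},\varphi),$$

where the second term is omitted at the root. Select each non-root node with probability

$$\pi_a=\frac{h_a\delta}{4J(\delta+\Gamma(p_a))}. \tag{2}$$

These probabilities sum to at most $1/2$, and the root receives the rest.

At the root, post $p_a$ and set $Y(\varphi)=\varphi(p_t,o_t)$. At any other node, toss a fair coin. On heads, post $p_a$ and set $Y(\varphi)=2\varphi(p_t,o_t)$. On tails, post $p_{a^-}$ and set $Y(\varphi)=-2\varphi(p_t,o_t)$. Thus $Y$ is an unbiased observation of the contrast. Stock the vector $\widehat I_t$ that is best under $\nu$ at the posted price.

### 4.3 Betting layer

Let $L=\log(2T|\Phi|)$ and $M_k=\lceil1024Lh_k/\delta^2\rceil$. Level $k$ has one *bettor* for each $g\in\Omega^{M_k}$, which we identify with its empirical law. Its initial wealth is $w_1(k,g)=|\Omega|^{-M_k}/(J+1)$, so total wealth starts at $W_1=1$.

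At a node $a$ of its own level, bettor $g$ chooses the test $\varphi_{g,a}$ that maximises $|\partial_af_g(\varphi)-\partial_af_\nu(\varphi)|$. If this maximum is below $\delta$, its stake $s_{g,a}$ is zero. Otherwise

$$s_{g,a}=\tfrac1{64}\big(\partial_af_g-\partial_af_\nu\big)(\varphi_{g,a}).$$

If $a$ is selected, the bettor's wealth is multiplied by

$$1+s_{g,a}\,(Y-\partial_af_\nu)(\varphi_{g,a})\in[3/4,5/4]. \tag{3}$$

It remains to choose $\nu$. If the true law were $\nu'$, the expected gain in total wealth would be

$$A_t(\nu,\nu')=\sum_k\sum_{a\text{ of level }k}\pi_a\sum_gw_t(k,g)\,s_{g,a}\,\big(\partial_af_{\nu'}-\partial_af_\nu\big)(\varphi_{g,a}).$$

The algorithm draws $\nu$ from a distribution $Q_t$ such that

$$\mathbb E_{\nu\sim Q_t}A_t(\nu,\nu')\le W_t/T\quad\text{for every }\nu'. \tag{4}$$

Lemma A.2 shows that $Q_t$ exists.

### 4.4 Conformal inventory layer

This optional layer is the one of Anonymous (2027), built on Gibbs & Candès (2021). Start from $\alpha_1=\alpha$. Add units to $\widehat I_t$ until the stock reaches the $(1-\alpha_t)$-quantile of demand under $\nu$. The quantile is read as $n$ if $\alpha_t\le0$ and as $0$ if $\alpha_t\ge1$. Then update $\alpha_{t+1}=\alpha_t+\eta(\alpha-\mathbf 1\{N_t>K_t\})$, with $\eta\in(0,1]$. Let $D_T^+$ be the total number of added units. It is zero when the layer is off.

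## 5 THEORETICAL ANALYSIS

Complete proofs are in Appendices A to C.

### 5.1 Regret and coverage

**Theorem 1.** *Under Assumptions 1 and 2, there is an absolute constant $C$ such that Chained Betting satisfies*

$$R_T\le C\,nB\,(m(n+d))^{1/4}\,T^{3/4}\log^2(nBT)+\gamma_{\max}\mathbb E[D_T^+].$$

*With the conformal layer on, $\widehat\alpha_T\le\alpha+(\alpha+\eta)/(\eta T)$ on every sample path.*

**Proof sketch.** Approximating all profits to accuracy $\delta$ takes about $\delta^{-2}$ sampled types. Using that one model class for all $1/\delta$ prices leads to $\delta T+\sqrt{T/\delta^3}$, which is $T^{4/5}$ at best. But a contrast at scale $h$ has variance of order $h$, so it needs only $h/\delta^2$ sampled types. There are $O(1/h)$ nodes at that scale, and the two factors of $h$ cancel. Each scale therefore costs about $\delta^{-3}$, and the regret is about $\delta T+\delta^{-3}$.

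### 5.2 Lower bounds

**Theorem 2.** *Fix $\alpha\in(0,1)$. There is $c>0$ such that the following holds for all large $T$, with $m=1$ and $d=B=2$. In both parts the seller is told $\theta^\star$, the context law, and the common marginal law of the $\xi_{t,j}$. In both parts the clairvoyant stocks out with probability at most $\alpha$ at every context.*

*(a) For every even $n\ge\log_2^2T$, every seller has $R_T\ge cT^{3/4}/n^3$ on some instance in which any $n-1$ noise coordinates are independent. The contexts are i.i.d. across rounds and consumers, with $\mathbb E[xx^\top]$ equal to the identity. The marginal noise density is at most $16n$, and the joint density is between $1/2$ and $3/2$ times the product of the marginals.*

*(b) For some $n=O(\log^{11}T)$, every seller has $R_T\ge cT^{3/4}/\log^{3/2}T$ on some instance in which the noises are i.i.d. given a hidden state drawn afresh each round. The context arrays are i.i.d. across rounds.*

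**Proof sketch.** Both constructions encode about $\sqrt T$ unknown signs. At a typical context, their Fourier transform biases a parity by about $T^{-1/4}$. We set the holding cost so that this bias decides whether one particular unit is worth stocking. At any price, a round carries about $T^{-1/2}$ nats, so $T$ rounds reveal only a small fraction of the signs.

**How the two bounds meet.** Take $n$ of order $\log^2T$ in part (a). Then no bound $\mathrm{poly}(n)\,T^\beta$ with $\beta<3/4$ is possible, while Theorem 1 attains $\beta=3/4$ up to logarithms. The loss cannot be blamed on atoms, adversarial contexts or a binding stockout target, since part (a) has none of them.

### 5.3 Computation

For $S\subseteq[r]$ and $z\in\{\pm1\}^r$, let $\chi_S(z)=\prod_{i\in S}z_i$. The *learning parity with noise* (LPN) assumption (Blum et al., 1993) concerns independent samples $(z,y)$ with $z$ uniform. In its decision form, it says that no $\mathrm{poly}(r)$-time algorithm distinguishes the following cases with constant advantage:

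- $y=\chi_S(z)$ for a fixed, uniformly random $S$, with each label flipped independently with probability $1/4$;
- $y$ is an independent uniform sign.

**Theorem 3.** *Under the LPN assumption, for every $\epsilon>0$, no seller running in time $\mathrm{poly}(n,T)$ has $R_T\le\mathrm{poly}(n)\,T^{1-\epsilon}$ on all instances with conditionally i.i.d. noise. This holds even for $m=1$, $d=2$, and known $\theta^\star$ and marginals.*

**Proof sketch.** In the market of Theorem 2(b), one LPN sample suffices to simulate a round at any price. A good stocking decision predicts its label.

## 6 CONCLUSION

Among regret bounds polynomial in the number of consumers, dependence raises the exponent from $2/3$ to $3/4$. Under the LPN assumption it also rules out efficient learning. The conformal stockout guarantee is unaffected.

**Limitations and outlook.** The lower bounds need $n$ to grow polylogarithmically with $T$. For fixed $n\ge2$, Theorem 1 still applies, but we do not determine the optimal exponent. We have not optimised the powers of $n$. Chained Betting takes exponential time and we report no experiments. It remains to find useful dependence structures that admit efficient algorithms.

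# A PROOF OF THEOREM 1

If $\Lambda(m(n+d)/T)^{1/4}>1$, the regret bound follows from (1). We assume otherwise.

### A.1 Reduction to finitely many types

Let $\omega_t$ be the rounding of $(\theta^\star,\xi_t)$ and let $\mu$ be its law. In the *rounded process*, purchases are generated by $\omega_t$.

**Lemma A.1.** *Passing to the rounded process, with the same benchmark $\Pi_t^\star$, changes the regret by at most $4nB$. Moreover,*

$$\Pi_t^\star/(nB)\le\max_{p\in\mathcal P_t,\,I}f_\mu(p,\varphi_I)+2\delta.$$

*Proof.* The shift $U_t$ is independent of the contexts and noise of round $t$. So a grid price separates a given valuation from its rounding with probability at most $1/(nT^2)$. The two processes therefore agree throughout with probability at least $1-1/T$. In each, total regret is at most $2nBT$ in absolute value. This gives the first claim.

For the second, consider any action $(p,I)$. If $p<2B\delta$, it earns at most $2nB\delta$, while empty stock earns zero. Otherwise there is a grid price in $(p-2B\delta,p-B\delta]$. Every true buyer at $p$ is a rounded buyer at that price. Monotonicity and (1) give the claim. □

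From now on we work in the rounded process. Conditionally on the past, the contexts, the grid, $\nu$ and the selected node $a$, we have $\mathbb E\,Y(\varphi)=\partial_af_\mu(\varphi)$.

### A.2 Supporting lemmas

**Lemma A.2** (Total wealth). *A distribution satisfying (4) exists, and $\mathbb E\,W_{T+1}\le e$.*

*Proof.* The function $A_t(\nu,\cdot)$ is affine. Stakes have size at most $1/16$, so $A_t(\nu,\nu')\le W_t\|\nu-\nu'\|_1$. Restrict $\nu$ to a finite $1/T$-net of the simplex in $\ell_1$. Then every $\nu'$ has a response $\nu$ with $A_t(\nu,\nu')\le W_t/T$. Von Neumann's minimax theorem, for the finite game between the net and $\Omega$, gives (4). Taking $\nu'=\mu$ gives $\mathbb E\,W_{t+1}\le(1+1/T)\,\mathbb E\,W_t$. □

Define the error at a node and its truncation by

$$\Delta_a=\max_\varphi|\partial_af_\mu(\varphi)-\partial_af_\nu(\varphi)|\le4,\qquad \widetilde\Delta_a=\Delta_a\mathbf 1\{\Delta_a\ge2\delta\}.$$

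**Lemma A.3** (Small samples predict fine contrasts). *Fix the contexts, the grid, $\nu$, and a node $a$ of level $k$. With probability at least $1-1/T$ over $g\sim\mu^{\otimes M_k}$,*

$$\max_\varphi|\partial_af_g(\varphi)-\partial_af_\mu(\varphi)|\le(\delta+\Delta_a)/8. \tag{5}$$

*Proof.* Fix $\varphi$, and let $X(\omega)$ be the contrast of the point mass at $\omega$. Then $|X|\le2$.

Suppose $a$ is not the root. Purchases are coordinatewise monotone in the price, so (1) gives $|X(\omega)|\le|\ell_\omega(p_a)-\ell_\omega(p_{a^-})|$. The difference on the right has the same sign for all $\omega$. Hence

$$\mathbb E_\mu|X|\le|\ell_\mu(p_a)-\ell_\mu(p_{a^-})|\le|\ell_\nu(p_a)-\ell_\nu(p_{a^-})|+\Delta_a\le2h_k+\Delta_a.$$

The middle step uses the test $\varphi_{\rm dem}$. The last step holds because both prices lie in $a^-$. Thus $\mathbb E_\mu X^2\le4h_k+2\Delta_a$. This also holds at the root, where $h_0=2$.

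By Bernstein's inequality, except with probability $2e^{-L}$, the sample mean of $X$ has error at most

$$\sqrt{\frac{2(4h_k+2\Delta_a)L}{M_k}}+\frac{8L}{3M_k}\le\sqrt{\frac{8\delta^2+4\delta\Delta_a}{1024}}+\frac{\delta}{384}\le\frac{\delta+\Delta_a}8.$$

Here we used $h_k\ge\delta$. A union bound over $\Phi$ finishes the proof. □

**Lemma A.4** (Error budget). *For each level $k$,*

$$\mathbb E\sum_t\sum_{a\text{ of level }k}\pi_a\widetilde\Delta_a^2\le512\big(M_k\log|\Omega|+\log(J+1)+2\big).$$

*Proof.* Suppose a node $a$ of level $k$ is selected and $g$ satisfies (5). Let $D=\max_\varphi|\partial_af_g(\varphi)-\partial_af_\nu(\varphi)|$. By (5), $D\ge(7\Delta_a-\delta)/8$. Equivalently, $(\delta+\Delta_a)/8\le(D+\delta)/7$.

If $D<\delta$, the bettor does not bet. If $D\ge\delta$, the error in (5) is at most $2D/7$. Then $(\partial_af_\mu-\partial_af_\nu)(\varphi_{g,a})$ has the sign of the stake and has size at least $D/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/4$, the expected logarithm of (3) is at least

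$$\frac D{64}\cdot\frac D2-16\Big(\frac D{64}\Big)^2=\frac{D^2}{256}.$$

When $\Delta_a\ge2\delta$, we have $D\ge13\Delta_a/16\ge\delta$, and so $D^2\ge\Delta_a^2/2$. In all cases the expected logarithmic growth is at least $\widetilde\Delta_a^2/512$.

Now let $\Psi_t=\mathbb E_{g\sim\mu^{\otimes M_k}}\log w_t(k,g)$. Bettors that violate (5) have mass at most $1/T$, and each loses at most $\log(4/3)$. Also $\widetilde\Delta_a^2/512\le1/32$. Therefore

$$\mathbb E[\Psi_{t+1}-\Psi_t]\ge\frac1{512}\,\mathbb E\sum_{a\text{ of level }k}\pi_a\widetilde\Delta_a^2-\frac1T.$$

Sum over $t$. We have $\Psi_1=-M_k\log|\Omega|-\log(J+1)$, and $\mathbb E\Psi_{T+1}\le\log\mathbb E\,W_{T+1}\le1$ by Lemma A.2. □

**Lemma A.5** (One round). *Let $Z=\sum_a\pi_a\widetilde\Delta_a^2/(h_a\delta)$. Given the contexts, the grid and $\nu$,*

$$\max_{p\in\mathcal P_t,\,I}f_\mu(p,\varphi_I)-\mathbb E f_\mu(p_t,\varphi_{\widehat I_t})\le(4J+7)\delta+2J(J+1)Z.$$

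*Proof.* Every node, including the root, has probability at least the right side of (2). Apply $x\le y+x^2/(4y)$ with $x=\widetilde\Delta_a$ and $y=(\delta+\Gamma(p_a))/(J+1)$. This gives

$$\Delta_a\le2\delta+\frac{\delta+\Gamma(p_a)}{J+1}+J(J+1)\frac{\pi_a\widetilde\Delta_a^2}{h_a\delta}.$$

Fix a grid price $p$. The contrasts of the $J+1$ nodes containing $p$ telescope to the value at $p$. Each of these nodes has $\Gamma(p_a)\le\Gamma(p)$. So for every test,

$$|f_\mu(p,\varphi)-f_\nu(p,\varphi)|\le\Gamma(p)+(2J+3)\delta+J(J+1)Z. \tag{6}$$

Let $(p^\star,I^\star)$ be the best grid action under $\mu$. Under $\nu$, it exceeds the played action by at most $\Gamma(p_t)-\Gamma(p^\star)$. Apply (6) to both actions. The term $\Gamma(p^\star)$ cancels, and the true difference is at most

$$2\Gamma(p_t)+(4J+6)\delta+2J(J+1)Z.$$

Finally, the root has gap zero and $\Gamma(p_{a^-})\le\Gamma(p_a)$. Hence $\mathbb E\,\Gamma(p_t)\le\sum_a\pi_a\Gamma(p_a)\le\delta/2$. □

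### A.3 Assembly

We have $J=O(\Lambda)$, $L=O(m\Lambda)$ and $M_k=O(Lh_k/\delta^2)$. Divide Lemma A.4 by $h_k\delta$ and sum over levels:

$$\mathbb E\sum_tZ_t=O\big(m(n+d)\Lambda^3\delta^{-3}\big).$$

By Lemmas A.1 and A.5, the actions $(p_t,\widehat I_t)$ have regret

$$O\Big(nB\big[\Lambda\delta T+m(n+d)\Lambda^5\delta^{-3}\big]\Big).$$

Our choice of $\delta$ gives the first term of the theorem. An added unit does not change the purchase feedback and lowers profit by at most $\gamma_{\max}$. This gives the second term.

Coverage follows from the argument of Gibbs & Candès (2021). No stockout occurs when $\alpha_t\le0$, so $\alpha_t\ge-\eta$ always. Summing the updates gives $T(\widehat\alpha_T-\alpha)=(\alpha-\alpha_{T+1})/\eta\le(\alpha+\eta)/\eta$. □

# B PROOF OF THEOREM 2

Constants in this appendix may depend on $\alpha$. There is one supplier, with capacity $n$, no fulfilment cost, and holding cost $\gamma\le\alpha/8$. We describe uncentred noise. Its mean is the same for all instances in a family, and can be moved into the intercept of $\theta^\star$.

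### B.1 Common tools

We use three elementary facts about inventory.

- **(F1)** At price $p$, any stock earns at most $(p-\gamma)_+\mathbb E N$ in expectation.
- **(F2)** At price $1$, the $K$-th unit has marginal value $\mathbb P(N\ge K)-\gamma$, which is non-increasing in $K$. Suppose unit $K_0$ has marginal value $g$. If $g>0$, stocking fewer than $K_0$ units loses at least $g$. If $g<0$, stocking at least $K_0$ units loses at least $|g|$.
- **(F3)** If the optimal profit is at least $n/4$, the optimal price is at least $1/4$. An extra unit does not help the clairvoyant, so her stockout probability is at most $4\gamma\le\alpha$.

For large $r$, let $H_r$ be the least integer that is at least $r/2+\sqrt{r\log(8/\alpha)/2}$ and has the parity of $r$. By Hoeffding's inequality, a sum of $r$ independent Bernoulli variables with total mean $r/2$ reaches $H_r$ with probability at most $\alpha/8$. The alternating binomial identity and Stirling's formula give

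$$\lambda_r:=2^{-r}\sum_{y\in\{\pm1\}^r:\ \#\{i:\,y_i=1\}\ge H_r}\ \prod_iy_i=2^{-r}\binom{r-1}{H_r-1}\ge\frac c{\sqrt r}. \tag{7}$$

Given a family of $M$ subsets of $[r]$ and signs $\sigma=(\sigma_S)$, put $b_\sigma(z)=M^{-1/2}\sum_S\sigma_S\chi_S(z)$.

**Lemma B.1** (The signs stay hidden). *Let $\sigma$ be uniform on a set $\mathcal G$ containing at least $99\%$ of all sign vectors. In each round a learner sees a fresh uniform $z_t\in\{\pm1\}^r$, chooses an action and a guess $\hat y_t\in\{\pm1\}$, and receives feedback. Suppose the conditional law of the feedback always has KL divergence at most $\iota$ from a law that does not depend on $\sigma$. If $\mathcal Z\subseteq\{\pm1\}^r$ has density $q$ and $1+T\iota\le qM/50$, then for every $t\le T$,*

$$\mathbb E\big[\,|b_\sigma(z_t)|\;\mathbf 1\{z_t\in\mathcal Z,\ \hat y_tb_\sigma(z_t)<0\}\big]\ge q/8.$$

*Proof.* By the chain rule, the history before round $t$ has mutual information at most $T\iota$ with $\sigma$. So the posterior has expected divergence at most $1+T\iota$ from the uniform law on all sign vectors.

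Let $\bar\sigma$ be the posterior mean. Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality then gives $\mathbb E\|\bar\sigma\|_2^2\le2(1+T\iota)\le qM/25$. By Cauchy–Schwarz and Parseval,

$$\mathbb E[\mathbf 1_{\mathcal Z}(z_t)\,\hat y_tb_\sigma(z_t)]=\mathbb E[\mathbf 1_{\mathcal Z}(z_t)\,\hat y_tb_{\bar\sigma}(z_t)]\le\sqrt{q\,\mathbb E\|\bar\sigma\|_2^2/M}\le q/5.$$

For fixed $z$ and unrestricted uniform $\sigma$, we have $\mathbb E b_\sigma^2=1$ and $\mathbb E b_\sigma^4\le3$. Hölder's inequality gives $\mathbb E|b_\sigma|\ge1/\sqrt3$. The complement of $\mathcal G$ contributes at most $1/10$ to this expectation, so $\mathbb E[|b_\sigma(z)|\mid\mathcal G]\ge0.47$.

Since $|b|\mathbf 1\{\hat yb<0\}=(|b|-\hat yb)/2$, the expectation in the lemma is at least $(0.47-0.2)q/2\ge q/8$. □

### B.2 Proof of part (a)

Let $k\ge1$ be the least integer with $M:=\binom nk\ge\sqrt T$. Then $n\le M\le n\sqrt T$. Since $n\ge\log_2^2T$ and $\binom nk\ge(n/k)^k$, we have $k\le\sqrt n/2$ for large $T$. Put $\varepsilon=k/n$, so that $k\varepsilon=n\varepsilon^2\le1/4$.

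**Step 1: the noise law.** Each consumer has a level, one of $\mathrm{lo}=1/8$, $\mathrm{mid}=3/4$ and $\mathrm{hi}=1$. In this order, define the measures

$$\mu_0=\big(\tfrac{1-\varepsilon}2,\ \varepsilon,\ \tfrac{1-\varepsilon}2\big),\qquad\tau_0=\big(-\tfrac12,\ 0,\ \tfrac12\big),\qquad\tau_1=\big(-\tfrac12,\ 1,\ -\tfrac12\big).$$

Let $\tau_S$ be the product with factor $\tau_1$ on $S$ and $\tau_0$ elsewhere. The joint law of the levels is

$$\mu_\sigma=\mu_0^{\otimes n}+\kappa\sum_{|S|=k}\sigma_S\tau_S,\qquad\kappa=\frac1{8n^{3/2}M}.$$

Both $\tau_0$ and $\tau_1$ have total mass zero. Summing out any one coordinate therefore leaves $\mu_0^{\otimes(n-1)}$.

We check positivity. Fix a configuration whose set $A$ of mid consumers has size $a$. Then $\tau_S$ vanishes there unless $A\subseteq S$, in which case it equals $\pm2^{-(n-a)}$. There is nothing to check if $a>k$. Otherwise at most $n^{k-a}$ sets contribute.

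Apply Hoeffding's inequality and a union bound over the $3^n$ configurations and the $2^n$ values of $z$. For all but a fraction $2(3^n+2^n)e^{-2n}\le1/100$ of sign vectors,

$$\Big|\sum_S\sigma_S\tau_S\Big|\le2\sqrt n\;n^{(k-a)/2}\,2^{-(n-a)}\ \text{ at every configuration},\qquad\max_z|b_\sigma(z)|\le2\sqrt n.$$

Call this set $\mathcal G$. Since $k$ is a mode of $\mathrm{Bin}(n,\varepsilon)$,

$$M\varepsilon^k(1-\varepsilon)^n\ge\frac{(1-\varepsilon)^k}{n+1}\ge\frac1{2n}.$$

Hence $2\sqrt n\,\kappa\le\frac12\varepsilon^k(1-\varepsilon)^n$. Also $\sqrt n\le1/\varepsilon$. So for $\sigma\in\mathcal G$ the perturbation has size at most $\frac12\varepsilon^a(1-\varepsilon)^n2^{-(n-a)}$, which is at most half of $\mu_0^{\otimes n}$ at that configuration.

The noise $\xi_j$ is the level of consumer $j$ plus an independent jitter, uniform on $[0,w]$ with $w=1/(16n)$. This law has all the stated properties.

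**Step 2: feedback.** Let $x_j=(1,z_j)$ with independent uniform signs $z_j$, and let $v_j=\xi_j+(1+z_j)/8$. Code purchases as $y_j=\pm1$. At any price in $(3/4+w,1]$, a hi consumer has $y_j=1$, a lo consumer has $y_j=-1$, and a mid consumer has $y_j=z_j$.

Under this map, $\tau_0$ gives mass $y_j/2$ to the outcome $y_j$, and $\tau_1$ gives it mass $z_jy_j/2$. So the purchases have law

$$P_z(y)+\rho\,b_\sigma(z)\,2^{-n}\prod_jy_j,\qquad P_z(y)=\prod_j\frac{1+\varepsilon z_jy_j}2,\qquad\rho=\kappa\sqrt M. \tag{8}$$

The $\chi^2$ divergence of (8) from $P_z$ is $\rho^2b_\sigma(z)^2(1-\varepsilon^2)^{-n}$. Its KL divergence is therefore at most $\iota:=8n\rho^2=1/(8n^2M)$.

The same bound holds at every other price. To see this, reveal the jitters, which can only add information. Each purchase is then constant, or the indicator of $\{\mathrm{hi}\}$, or the indicator of $\{\mathrm{mid},\mathrm{hi}\}$. If some purchase is constant, the feedback depends on at most $n-1$ levels, and its law does not depend on $\sigma$. Otherwise its law is (8) for some $z'$.

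**Step 3: regret in a balanced round.** Let $\mathcal Z=\{z:\sum_jz_j=0\}$, which has density $q\ge1/(2\sqrt n)$. Set $\gamma=P_z(N\ge H_n)$ for $z\in\mathcal Z$. This number is the same for all such $z$, and is at most $\alpha/8$. By (7) and (8), unit $H_n$ has marginal value $\lambda_n\rho\,b_\sigma(z)$ at price $1$. This is less than $1/2$ in absolute value.

Let $\hat y=1$ if the seller stocks $K\ge H_n$, and $\hat y=-1$ otherwise. We claim that for $z\in\mathcal Z$ her regret in the round is at least

$$\lambda_n\rho\,|b_\sigma(z)|\,\mathbf 1\{\hat yb_\sigma(z)<0\}. \tag{9}$$

At price $1$ and any $z$, demand has mean $n/2+O(\sqrt n)$. By pairwise independence its variance is at most $n/4$. Stocking the integer part of the mean therefore earns at least $7n/16-O(\sqrt n)$. In particular, (F3) applies. Now consider the seller's price $p$.

- If $p\in(3/4+w,1]$, demand is the same as at price $1$. Then (F2) gives (9).
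- If $p\le3/4+w$ or $p>1+w$, we use (F1). For $p\le3/8+w$, mean demand is at most $n$. For $3/8+w<p\le3/4+w$, it is at most $(1+\varepsilon)n/2$. For $p>1+w$, it is at most $n/4$, and it vanishes above $5/4+w$. In each case profit is at most $3n/8+O(\sqrt n)$, so the regret exceeds $1$.
- Suppose $p=1+uw$ with $u\in(0,1]$, and let $N$ be the demand at price $1$. The higher price adds at most $uwn=u/16$ in revenue.
  - If $\mathbb P(N\le K)<1/4$, unit $K+1$ has marginal value at least $5/8$ at price $1$. The regret then exceeds $1/2$.
  - Otherwise, note that with probability at least $7/8$ some consumer has $z_j=-1$ and level hi. With probability at least $1/8$, this happens together with $N\le K$. That consumer leaves with probability $u$, and a sale is then lost. Expected sales fall by at least $u/8$. So $(p,K)$ is worse than $(1,K)$, and (F2) gives (9).

**Step 4: conclusion.** Since $T\le M^2$, we have $T\iota\le M/(8n^2)$. Since $M\ge n$, the condition $1+T\iota\le qM/50$ holds for large $T$. By (9) and Lemma B.1, the regret averaged over $\mathcal G$ is at least

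$$\frac{T\lambda_n\rho q}8\ge\frac{cT}{n^{5/2}\sqrt M}\ge\frac{cT^{3/4}}{n^3}.\qquad\square$$

### B.3 Proof of part (b)

**Step 1: the market.** For large $r$, set

$$h=\frac1{400r^3},\qquad\kappa=\frac h{8r},\qquad G=\lceil8r^2/\kappa^2\rceil,\qquad n=2rG=O(r^{11}).$$

The integers $k+4rk^2$ with $0\le k\le2r$ have distinct non-zero differences. Indeed, a positive difference equals $(k-k')(1+4r(k+k'))$. Its residue modulo $4r$ determines $k-k'$, and then $k+k'$ is determined too. Label the $2r$ positive integers in this list as *sites* $\ell(i,e)$, with $i\in[r]$ and $e\in\{\pm1\}$. They satisfy $2h\ell(i,e)<1/10$.

The hidden state assigns a sign $\zeta_{i,e}$ to each site. Given the state, the noises are i.i.d. with the following law:

- there is mass $1-2r\kappa$ at $1$;
- each site has mass $\kappa$, placed at $1-2h\ell(i,e)$ if $\zeta_{i,e}=1$ and at $1-2h\ell(i,e)-h$ otherwise.

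Draw $z$ uniformly from $\{\pm1\}^r$. Half of the consumers have utility $u=0$. The others form $r$ groups of size $G$, and group $i$ has utility $u=2h\ell(i,z_i)$. A consumer's context is $(1,u)$ and her valuation is $u+\xi$.

A consumer with utility $2h\ell'$ has a purchase probability that depends on the sign at site $\ell$ only when

$$p\in(1-h,1]+2h(\ell'-\ell).$$

So for $p\in(1-h,1]$, the feedback depends on the state only through the $r$ signs $y_i=\zeta_{i,z_i}$. At any other price it depends on at most one sign, because the differences are distinct.

**Step 2: the state law.** Start from a random pair $(S,y_0)$, where $S\subseteq[r]$ and $y_0=\pm1$. Draw $(\zeta_{i,1})_i$ uniformly among sign vectors with product $y_0$. Put $\zeta_{i,-1}=-\zeta_{i,1}$ for $i\in S$, and $\zeta_{i,-1}=\zeta_{i,1}$ otherwise.

Each single sign is uniform, so the marginal noise law does not depend on the law of $(S,y_0)$. Given $(S,y_0)$, the vector $y$ is uniform subject to $\prod_iy_i=y_0\chi_S(z)$. Its law is therefore

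$$2^{-r}\Big(1+\beta(z)\prod_iy_i\Big),\qquad\beta(z)=\mathbb E[y_0\chi_S(z)]. \tag{10}$$

By data processing, the feedback at any price has KL divergence at most $\beta(z)^2$ from its law under independent uniform signs.

**Step 3: regret in one round.** Let $H=\#\{i:y_i=1\}$ and set $\gamma=\mathbb P(\mathrm{Bin}(r,1/2)\ge H_r)$. At price $1$, the conditional mean demand is $\mathbb E[N\mid\zeta]=N_z+G\kappa H$, where $N_z$ is a known function of $z$. Let

$$K_z=\lceil N_z+G\kappa(H_r-\tfrac12)\rceil.$$

By Hoeffding's inequality given $\zeta$, the events $\{N\ge K_z\}$ and $\{H\ge H_r\}$ differ with probability at most $\exp(-G\kappa^2/(4r))\le e^{-2r}$. By (7) and (10), the marginal value of unit $K_z$ is within $e^{-2r}$ of $\lambda_r\beta(z)$.

Price $1$ with full stock earns at least $n(1-\gamma-h/4)$, so (F3) applies. By (F1), a price at most $1-h$ earns at most $n(1-\gamma-h)$. A price above $1$ earns at most $0.55n$, because half of the consumers do not buy and no valuation exceeds $1.1$. Both kinds of price have regret above $1$ for large $r$. Prices in $(1-h,1]$ produce the same demand as price $1$.

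Let $\hat y=1$ if $K\ge K_z$, and $\hat y=-1$ otherwise. By (F2), the regret in the round is at least

$$\big(\lambda_r|\beta(z)|-e^{-2r}\big)\,\mathbf 1\{\hat y\beta(z)<0\}. \tag{11}$$

**Step 4: conclusion.** Let $r$ be least with $M:=2^r\ge\sqrt T$. Take $S$ uniform over all subsets of $[r]$, and let $\mathbb E[y_0\mid S]=\sigma_S/r$. Then $\beta=b_\sigma/(r\sqrt M)$.

Let $\mathcal G=\{\sigma:\max_z|b_\sigma(z)|\le2\sqrt r\}$. By Hoeffding's inequality, it omits at most a fraction $2^{r+1}e^{-2r}$ of sign vectors. For large $r$, Lemma B.1 applies with $q=1$ and $\iota=4/(rM)$. By (11), the regret averaged over $\mathcal G$ is at least

$$T\Big(\frac{\lambda_r}{8r\sqrt M}-e^{-2r}\Big)\ge\frac{cT^{3/4}}{r^{3/2}}.\qquad\square$$

# C PROOF OF THEOREM 3

Use the market of §B.3, with any fixed $\alpha$. Fix $S$ as a secret, and let $y_0=1$ with probability $3/4$, independently in each round. Then $\beta=\chi_S/2$. By (11), a round with $\hat y\ne\chi_S(z)$ has regret at least $\lambda_r/4$ for large $r$.

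Suppose that a seller as in the theorem exists. Since $n=\mathrm{poly}(r)$ and $\lambda_r\ge c/\sqrt r$, there is a horizon $T=\mathrm{poly}(r)$ with $R_T/T\le\lambda_r/40$. In a uniformly random round, her guess then equals $\chi_S(z_t)$ with probability at least $9/10$.

Given $T$ samples $(z_t,y_t)$, simulate each round as follows.

1. Show the seller the contexts determined by $z_t$. Record her price and her guess $\hat y_t$.
2. If the price lies in $(1-h,1]$, draw the $r$ relevant signs uniformly subject to having product $y_t$. Otherwise at most one sign is relevant; draw it uniformly.
3. Generate the purchases independently from these signs.

The simulation takes polynomial time and does not use $S$. Choose $t$ uniformly and accept if $\hat y_t=y_t$.

On LPN samples, the simulation has exactly the law of the market, by Steps 1 and 2 of §B.3. The noise in $y_t$ is independent of $\hat y_t$ and $\chi_S(z_t)$, so we accept with probability at least $0.9\cdot\frac34+0.1\cdot\frac14=0.7$. On uniform labels, $y_t$ is independent of $\hat y_t$, and we accept with probability $1/2$. The advantage is at least $1/5$, which contradicts the LPN assumption. □
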